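# Minimal realisations of arbitrary dynamical structure functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical structure function (DSF) records how the measured states of a linear network act on one another. Existing algorithms for finding its least number of hidden states treat restricted classes, with simple poles that differ from the zeros. We solve the problem for every strictly proper DSF, for both real and complex realisations. The answer is an explicit integer optimisation over the zeros of one polynomial matrix. For rational data of length $N$ and $p$ measured states, it can be solved in time $(p+1)^{O(p^2)}N^{O(1)}$. In polynomial time, it can be approximated within a factor $2.084$ for complex realisations and $2.344$ for real ones. The problem contains minimum vertex cover, so the known factor-two hardness results for that problem apply to it.

## 1 INTRODUCTION

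In most biological and engineered networks, only some of the nodes can be measured. The least number of further nodes needed to explain the data indicates how much of the network is still unknown. We study this number for linear networks

$$
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}y\\ z\end{bmatrix}
+\begin{bmatrix}B_1\\B_2\end{bmatrix}u \tag{1}
$$

with $p$ measured states $y$, $h\ge0$ hidden states $z$ and $m$ inputs $u$. Earlier work on the question falls into three stages.

First, Gonçalves and Warnick [2] associated with (1) its dynamical structure function $[Q,P]$. The least order $p+h$ compatible with $[Q,P]$ is called its structural degree in [3].

Second, Yuan, Stan, Warnick and Gonçalves [4] reduced the computation of this order to a maximum clique problem, when $[I-Q,P]$ has simple poles and no zeros. The later paper [5] also gives a procedure for a restricted class.

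Third, Yuan, Glover and Gonçalves [1] allowed zeros, provided that the poles are simple and differ from the zeros. They derived necessary conditions for pole-zero cancellation and built a binary program on them. This is the closest work to ours. Its algorithm cancels every zero, and Example 2 shows that this need not be optimal, even under the assumptions of [1].

The contributions of this paper are as follows.

- **a)** We determine the least number of hidden states, and a realisation attaining it, over $\mathbb R$ and over $\mathbb C$. Nothing is assumed about poles or zeros (Theorem 1).
- **b)** For rational data, we find the optimum in time $(p+1)^{O(p^2)}$ times a fixed polynomial in the input length (Theorem 2).
- **c)** For rational data and unrestricted $p$, we approximate the optimum in deterministic polynomial time. The factor is $12\sin(\pi/18)<2.084$ over $\mathbb C$ and $8-4\sqrt2<2.344$ over $\mathbb R$. The excess is also at most $p^{3/2}/2$ states, whatever the order of the system (Theorem 3).
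- **d)** We show that the problem contains minimum vertex cover, even with $Q=0$, one input, simple real poles and no zeros (Theorem 4). By the recent preprint [14], no constant factor below $2$ is then achievable in polynomial time unless P = NP.

Several tools come from elsewhere. The discrete convexity in Proposition 2 belongs to the theory of valuated matroids [7, 8], although we prove it directly. Our use of the Steinitz lemma follows Eisenbrand and Weismantel [9]. Threshold rounding is a standard method for submodular cost allocation [11]. That general problem contains set cover. The constant factor here comes from a degree bound specific to our setting, Proposition 1(iii).

We write $X[i,j]$ and $X[i,:]$ for an entry and a row of a matrix, and allow sets as indices. For a vector $x$ and a set $S$, we put $x(S)=\sum_{i\in S}x[i]$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf 1$ is the all-ones vector. Inequalities, rounding and $x^+=\max(x,0)$ act entrywise. The order of vanishing at $\lambda$ is $\operatorname{ord}_\lambda$, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$.

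## 2 DYNAMICAL STRUCTURE FUNCTIONS AND THEIR LOCAL PROPERTIES

### 2.1 Definitions

Eliminating $z$ from (1) produces the proper transfer matrix

$$
[W,V]=[A_{11},B_1]+A_{12}(sI-A_{22})^{-1}[A_{21},B_2]. \tag{2}
$$

With $R$ the diagonal part of $W$, the DSF of (1) is

$$
Q=(sI-R)^{-1}(W-R),\qquad P=(sI-R)^{-1}V. \tag{3}
$$

Throughout, $[Q,P]$ is any real rational, strictly proper $p\times(p+m)$ matrix such that $Q$ has zero diagonal.

**Definition 1.** Let $d_i$ be the monic least common denominator of row $i$ of $[I-Q,P]$. Put

$$
M=\operatorname{diag}(d_1,\dots,d_p)[I-Q,P],\qquad k[i]=\deg d_i,\qquad \kappa=\sum_i k[i].
$$

Let $\Lambda$ be the set of $\lambda\in\mathbb C$ with $\operatorname{rank}M(\lambda)<p$.

The matrix $M$ is polynomial. Its entry $M[i,i]$ equals $d_i$, and the other entries of row $i$ have smaller degree.

### 2.2 Local degree properties

Let $\mathcal O$ be the ring of rational functions with no pole at a given $\lambda\in\mathbb C$. The local degree $\deg_\lambda X$ of a rational $p\times(p+m)$ matrix $X$ is its total pole multiplicity at $\lambda$. The Smith–McMillan form [6] gives two descriptions of it. It is the largest pole order at $\lambda$ of a minor of $X$, with the empty minor equal to $1$. In terms of modules of row vectors, it is also

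$$
\deg_\lambda X=\dim_{\mathbb C}\;(\mathcal O^pX+\mathcal O^{p+m})/\mathcal O^{p+m}. \tag{4}
$$

For proper $X$, the McMillan degree is $\deg X=\sum_\lambda\deg_\lambda X$.

**Definition 2.** For $S\subseteq\{1,\dots,p\}$, let $\omega_\lambda(S)$ be the least order of vanishing at $\lambda$ of an $|S|\times|S|$ minor of $M[S,:]$, with $\omega_\lambda(\emptyset)=0$. The *local cost* at $\lambda$ is

$$
f_\lambda(x)=\max_S\{x(S)-\omega_\lambda(S)\},\qquad x\in\mathbb R^p. \tag{5}
$$

The next two propositions are proved in Appendix A.

**Proposition 1.**

(i) The function $f_\lambda$ is convex, nonnegative and nondecreasing, and $f_{\bar\lambda}=f_\lambda$. If $\lambda\notin\Lambda$, then $f_\lambda(x)=\sum_i x[i]^+$.

(ii) For $a\in\mathbb Z^p$,

$$
f_\lambda(a)=\deg_\lambda\big(\operatorname{diag}((s-\lambda)^{-a[i]})\,M\big).
$$

This number is the dimension of the span of the principal parts at $\lambda$ of the rows $(s-\lambda)^{-j}M[i,:]$, $1\le j\le a[i]$. In particular, $f_\lambda(a)=f_\lambda(a^+)$ and $f_\lambda(\mathbf 1_S)=\operatorname{rank}M(\lambda)[S,:]$.

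(iii) We have $|\Lambda|\le\kappa$. For any finite set of points $\lambda$ and any vectors $x_\lambda\in\mathbb R^p$,

$$
\sum_\lambda f_\lambda(x_\lambda)\ \ge\ \sum_i\Big(\sum_\lambda x_\lambda[i]-k[i]\Big)^+. \tag{6}
$$

### 2.3 Convexity properties

The *layers* of $\Delta\in\mathbb Z^p$ are the nonzero vectors in the list

$$
\mathbf 1_{\{i:\,\Delta[i]\ge j\}},\quad -\mathbf 1_{\{i:\,\Delta[i]\le -j\}},\qquad j=1,2,\dots,
$$

with repetitions kept. Their sum is $\Delta$.

**Proposition 2.** Fix $\lambda$ and write $f=f_\lambda$.

(i) Let $b\in\mathbb Z^p$, let $i_1,\dots,i_p$ be an ordering of the rows, and put $b_j=b+\mathbf 1_{\{i_1,\dots,i_j\}}$. The set $S=\{i_j:f(b_j)>f(b_{j-1})\}$ attains the maximum in (5) throughout the simplex with vertices $b_0,\dots,b_p$.

(ii) For every $x\in\mathbb R^p$,

$$
f(x)=\int_0^1 f(\lceil x-\tau\mathbf 1\rceil)\,d\tau .
$$

(iii) Let $a,\Delta\in\mathbb Z^p$. If the layers of $\Delta$ are divided into two lists with sums $u$ and $v$, then

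$$
f(a+u)+f(a+v)\le f(a)+f(a+\Delta).
$$

## 3 PROBLEM FORMULATION

**Problem 1 [Minimal realisation over $\mathbb F$].** Among systems (1) over $\mathbb F$ whose DSF is $[Q,P]$, find one with the least number $h_{\mathbb F}$ of hidden states.

As in [1, 4], we take $R$ as the unknown. Every proper diagonal $R$ defines

$$
[W,V]=[R+(sI-R)Q,\ (sI-R)P]. \tag{7}
$$

This matrix is proper, and the diagonal part of $W$ is $R$. Hence each of its realisations (2) has DSF $[Q,P]$. Conversely, (3) implies (7). Therefore $h_{\mathbb F}$ is the minimum of $\deg[W,V]$ over proper diagonal $R$ with coefficients in $\mathbb F$.

**Proposition 3.** The formula

$$
s-R[i,i]=d_i(s)\prod_{\mu\in\mathbb C}(s-\mu)^{-a_\mu[i]} \tag{8}
$$

is a bijection between proper diagonal matrices $R$ over $\mathbb C$ and finitely supported families $a_\mu\in\mathbb Z^p$ with $\sum_\mu a_\mu=k-\mathbf 1$. The matrix $R$ is real exactly when $a_{\bar\mu}=a_\mu$ for all $\mu$. Moreover,

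$$
\deg[W,V]=\sum_\mu f_\mu(a_\mu).
$$

**Proof.** See Appendix A. $\square$

Fix an integer $\lambda_0\in\{0,\dots,\kappa\}$ outside $\Lambda$, and put $\Lambda_0=\Lambda\cup\{\lambda_0\}$. Let $\mathcal X_{\mathbb C}$ be the polytope of families $x=(x_\lambda)_{\lambda\in\Lambda_0}$ of vectors in $\mathbb R^p$ with

$$
\sum_{\lambda\in\Lambda_0}x_\lambda=k-\mathbf 1,\qquad 0\le x_\lambda\le k\quad(\lambda\in\Lambda). \tag{9}
$$

The vector $x_{\lambda_0}$ may have negative entries. Let $\mathcal X_{\mathbb R}$ be the subset on which $x_{\bar\lambda}=x_\lambda$, and define

$$
J(x)=\sum_{\lambda\in\Lambda_0}f_\lambda(x_\lambda).
$$

To treat both fields together, we divide $\Lambda_0$ into *sites*. For $\mathbb F=\mathbb C$, a site is a single point. For $\mathbb F=\mathbb R$, it is a real point or a conjugate pair. Thus $x\in\mathcal X_{\mathbb F}$ has one vector for each site. The *weight* of a site is its number of points.

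## 4 MAIN ALGORITHMS FOR REALISING $[Q,P]$

### 4.1 Analysis

**Theorem 1.** For every $[Q,P]$ and for $\mathbb F=\mathbb R$ or $\mathbb C$,

$$
h_{\mathbb F}=\min\{J(a):\ a\in\mathcal X_{\mathbb F},\ a\text{ integer}\}. \tag{10}
$$

Every integer $a\in\mathcal X_{\mathbb F}$ gives a realisation over $\mathbb F$ with $J(a)$ hidden states, through (8), (7) and a minimal realisation (2).

**Proof.** Extend $a$ by zero outside $\Lambda_0$. Proposition 3 gives the second assertion, and hence the inequality $\le$ in (10).

Conversely, let $(a_\mu)$ be the family of an optimal $R$. Put $a'_\lambda=\min(a_\lambda^+,k)$ for $\lambda\in\Lambda$, and define $a'_{\lambda_0}$ by the equation in (9). Then $a'\in\mathcal X_{\mathbb F}$. By Proposition 1, $f_\lambda(a'_\lambda)\le f_\lambda(a_\lambda)$ for $\lambda\in\Lambda$.

Fix a row $i$. If $a'_\lambda[i]=k[i]$ for some $\lambda\in\Lambda$, then $a'_{\lambda_0}[i]<0$. Otherwise $a'_\lambda[i]\ge a_\lambda[i]$ for all $\lambda\in\Lambda$, and so $a'_{\lambda_0}[i]\le\sum_{\mu\notin\Lambda}a_\mu[i]$. In both cases,

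$$
a'_{\lambda_0}[i]^+\le\sum_{\mu\notin\Lambda}a_\mu[i]^+ .
$$

Summing over $i$ gives $f_{\lambda_0}(a'_{\lambda_0})\le\sum_{\mu\notin\Lambda}f_\mu(a_\mu)$. Thus $J(a')\le\sum_\mu f_\mu(a_\mu)=h_{\mathbb F}$. $\square$

If $\Lambda\subset\mathbb R$, the two polytopes coincide and $h_{\mathbb R}=h_{\mathbb C}$. Example 3 shows that this equality fails in general.

**Corollary 1.** Suppose that $k[i]=2$ for all $i$. Send each row to a point of $\mathbb C$, and let $S_\mu$ be the set of rows sent to $\mu$. Then $h_{\mathbb C}$ is the minimum, over all such assignments, of

$$
\sum_\mu\operatorname{rank}M(\mu)[S_\mu,:].
$$

**Proof.** By Propositions 1(ii) and 3, each assignment gives a realisation with this number of hidden states. Conversely, take an optimal family $a$. Since $\sum_\mu a_\mu[i]=1$, row $i$ can be sent to a point with $a_\mu[i]\ge1$. Then $\mathbf 1_{S_\mu}\le a_\mu^+$, so the cost does not increase. $\square$

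### 4.2 Algorithm to find an optimal $R$

All running times refer to the following model. The input is the full list of coefficients of the numerators and denominators of $[Q,P]$. These are rational, with total bit length $N$. The output is an integer $a\in\mathcal X_{\mathbb F}$ together with $J(a)$. It specifies $R$ in the factored form (8), each point being given by its minimal polynomial and an isolating disc. The matrices in (1) then come from an ordinary minimal realisation of (7), which we do not count in the running time.

The set $\Lambda$ lies among the roots of $\det M[:,1{:}p]$, which can be factored over $\mathbb Q$ in polynomial time [13]. Testing whether $\lambda\in\Lambda$ is a rank computation over $\mathbb Q(\lambda)$. By Proposition 1(ii), so is the evaluation of $f_\lambda$ at an integer vector. Both take polynomial time when the entries of that vector are polynomially bounded. No computation needs a field containing several of the points, and $f_{\lambda_0}$ is explicit.

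Put $K=(4p+1)^p$.

**Algorithm 1 (Minimal realisation over $\mathbb F$).**

*Step 1.* Compute $M$, $k$ and $\Lambda$. Start with $a_\lambda=0$ for $\lambda\in\Lambda$ and $a_{\lambda_0}=k-\mathbf 1$.

*Step 2.* Form a layered directed graph with one stage of arcs for each site. The nodes of each layer are the integer points of $[-2K,2K]^p$. Consider a site of weight $w$ containing $\lambda$. For each integer $\Delta\in[-K,K]^p$ such that $a_\lambda+\Delta$ respects the bounds in (9), join every node $\nu$ to the node $\nu+w\Delta$ of the next layer, if it exists. Give this arc length $wf_\lambda(a_\lambda+\Delta)$.

*Step 3.* Find a shortest path from $0$ in the first layer to $0$ in the last. If its length is less than $J(a)$, add its increments $\Delta$ to $a$ and return to Step 2.

*Step 4.* Form $R$ from (8) and take a minimal realisation of (7).

**Theorem 2.** Algorithm 1 solves Problem 1. For rational data, Steps 1–3 take time $(p+1)^{O(p^2)}N^{O(1)}$.

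**Proof.** Each path in Step 3 describes an integer point of $\mathcal X_{\mathbb F}$, and its length is the value of $J$ there. We show that an improving path exists whenever $a$ is not optimal.

Among integer $a'\in\mathcal X_{\mathbb F}$ with $J(a')<J(a)$, choose one nearest to $a$ in the $\ell_1$ norm. For each site, list the layers of $a'_\lambda-a_\lambda$ and multiply them by the weight of the site. Together, these integer vectors sum to zero, and each has maximum norm at most $2$.

The Steinitz lemma [10] states that vectors in $\mathbb R^p$ of norm at most $1$ and with zero sum can be ordered so that all partial sums have norm at most $p$. Our list therefore has an ordering whose partial sums lie among the $K$ integer points of $[-2p,2p]^p$.

Suppose that the list has more than $K$ members. Then two nonempty partial sums agree, so the list splits into two nonempty lists with zero sum. Let $u_\lambda$ and $v_\lambda$ be the sums of the unweighted layers at $\lambda$ in the two lists. The points $a+u$ and $a+v$ satisfy the equation in (9) and lie entrywise between $a$ and $a'$. They are therefore feasible, and both are strictly nearer to $a$ than $a'$ is. Proposition 2(iii) gives

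$$
J(a+u)+J(a+v)\le J(a)+J(a')<2J(a),
$$

which contradicts the choice of $a'$.

So there are at most $K$ layers in all, and $a'$ is represented by a path. By Theorem 1, the algorithm stops only at an optimum.

Initially $J(a)\le\kappa$, and each update lowers this nonnegative integer. Each graph is acyclic and has at most $(\kappa+1)(4K+1)^p(2K+1)^p$ arcs. The time bound follows. $\square$

### 4.3 A polynomial-time algorithm for large networks

Dropping integrality in (10) gives the lower bound

$$
L=\min\{J(x):x\in\mathcal X_{\mathbb F}\}.
$$

It is the same for both fields, because averaging $x_\lambda$ with $x_{\bar\lambda}$ does not increase $J$. Put

$$
\alpha_{\mathbb C}=12\sin\frac{\pi}{18}=2.0837\ldots,\qquad
\alpha_{\mathbb R}=8-4\sqrt2=2.3431\ldots
$$

**Theorem 3.** For every $[Q,P]$ there is an integer $a\in\mathcal X_{\mathbb F}$ with

$$
L\ \le\ h_{\mathbb F}\ \le\ J(a)\ \le\ \min\Big\{\alpha_{\mathbb F}L,\ L+\tfrac12p^{3/2}\Big\}.
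$$

For rational data, $L$ and such an $a$ can be computed in deterministic polynomial time.

We shall round a fractional optimum at thresholds in $(\gamma,\frac12)$, for a small $\gamma>0$. Some rows may then fall short of the total required by (9). Inequality (6), applied at the unused thresholds in $(0,\gamma)$, pays for this shortfall. The following lemma, proved in Appendix B, makes this precise.

**Lemma 1.** Let $\alpha=\alpha_{\mathbb F}$ and $\gamma=\frac12-\frac1\alpha$. Let finitely many $t_j\in[0,1)$ have sum at least $r\in\mathbb Z$. Divide the indices into blocks, of size one if $\mathbb F=\mathbb C$ and of size at most two if $\mathbb F=\mathbb R$. Give the blocks independent thresholds, uniform on $(\gamma,\frac12)$, and let $X$ count the $t_j$ that exceed their threshold. Then

$$
\mathbb E(r-X)^+\le\alpha\int_0^\gamma\big(\#\{j:t_j>\tau\}-r-1\big)^+d\tau .
$$

**Proof of Theorem 3.** Let $x\in\mathcal X_{\mathbb F}$ attain $L$, and put $t_\lambda=x_\lambda-\lfloor x_\lambda\rfloor$. By (9), each $r_i=\sum_\lambda t_\lambda[i]$ is an integer.

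Choose a threshold $\tau_\lambda\in(0,1)$ for each site, and round $x_\lambda$ to $\lceil x_\lambda-\tau_\lambda\mathbf 1\rceil$. Let $X_i$ count the $\lambda\in\Lambda_0$ with $t_\lambda[i]>\tau_\lambda$. The rounded entries in row $i$ sum to $k[i]-1-r_i+X_i$. Adding $r_i-X_i$ to the entry at $\lambda_0$ gives an integer $a\in\mathcal X_{\mathbb F}$. By Proposition 1(i),

$$
J(a)\le\Psi:=\sum_\lambda f_\lambda(\lceil x_\lambda-\tau_\lambda\mathbf 1\rceil)+\sum_i(r_i-X_i)^+ .
$$

*The multiplicative bound.* Put $F(\tau)=\sum_\lambda f_\lambda(\lceil x_\lambda-\tau\mathbf 1\rceil)$. Proposition 2(ii) gives $\int_0^1F=L$, and (6) gives

$$
F(\tau)\ge\sum_i\big(\#\{\lambda:t_\lambda[i]>\tau\}-r_i-1\big)^+ .
$$

Take the thresholds of the sites independent and uniform on $(\gamma,\frac12)$, an interval of length $1/\alpha$. Apply Lemma 1 to each row, with the sites as blocks. Then

$$
\mathbb E\Psi\le\alpha\int_\gamma^{1/2}F+\alpha\int_0^\gamma F\le\alpha L .
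$$

*The additive bound.* We first arrange that at most $p$ sites carry nonintegral vectors, by the argument behind the Shapley–Folkman lemma. Let $T_\lambda$ be the set of nonintegral coordinates of $x_\lambda$. If it is nonempty at more than $p$ sites, their vectors $\mathbf 1_{T_\lambda}$ are linearly dependent. We can then move each $x_\lambda$ along $\mathbf 1_{T_\lambda}$, at speeds not all zero, while preserving (9).

The move is feasible in both directions until another coordinate becomes an integer. During it, each $x_\lambda$ stays in one simplex of Proposition 2(i). Hence $J$ is affine along the move, and it is constant by optimality. At most $p(\kappa+1)$ such moves give the required optimum.

Now take the thresholds independent and uniform on $(0,1)$. Then $\mathbb EX_i=r_i$. Each nonintegral site contributes at most $1$ to the variance of $X_i$, so

$$
\mathbb E(r_i-X_i)^+=\tfrac12\mathbb E|X_i-r_i|\le\tfrac12\sqrt p .
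$$

With Proposition 2(ii), this gives $\mathbb E\Psi\le L+\frac12p^{3/2}$. The better of the two roundings satisfies both bounds.

*Computation.* The polytope $\{(x,\zeta):x\in\mathcal X_{\mathbb F},\ J(x)\le\zeta\le\kappa\}$ is defined by linear inequalities with polynomially bounded integer coefficients. At a rational point of $\mathcal X_{\mathbb F}$, sort the fractional parts of each $x_\lambda$. Proposition 2(i) then gives an active affine piece of $f_\lambda$ from $p+1$ integer evaluations. This is a polynomial-time separation oracle. Linear optimisation over such a polytope reduces in polynomial time to separation [12], so we obtain an exact rational optimum.

Each move above solves a linear system with small integer coefficients, and so adds only polynomially many bits to the common denominator of $x$.

Finally, each threshold has at most $p+1$ distinct effects. Fix the thresholds one at a time, without increasing the conditional expectation of $\Psi$. The conditional law of $X_i$ is obtained by convolution on $\{0,\dots,\kappa+1\}$. All probabilities lie in the fixed number field $\mathbb Q(\alpha)$, so these expectations can be compared exactly in polynomial time. $\square$

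**Remark 1.** If $\Lambda\subset\mathbb R$, the factor $\alpha_{\mathbb C}$ also holds for real realisations.

**Proposition 4.** The supremum of $h_{\mathbb C}/L$ over all DSFs with $L>0$ is exactly $12\sin(\pi/18)$.

**Proof.** See Appendix C. $\square$

### 4.4 Special case: simple poles and no zeros

The problem is already hard in the class treated in [4]. That paper reduces realisation to a graph problem, and we give a reduction in the opposite direction.

**Theorem 4.** Let $\mathcal G$ be a simple graph on $\{1,\dots,n\}$ with $p\ge1$ edges. Put $Q=0$, $m=1$ and

$$
P[e]=\frac1{s+u}+\frac1{s+v}\qquad\text{for each edge }e=\{u,v\}.
$$

Then $[I-Q,P]$ has simple real poles and no zeros. Both $h_{\mathbb R}$ and $h_{\mathbb C}$ equal the least size of a vertex cover of $\mathcal G$.

**Proof.** The poles have order one and residues of rank one. There are no zeros, since $[I,P]$ has a constant right inverse.

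Row $e=\{u,v\}$ of $M$ has the entry $(s+u)(s+v)$ in column $e$, the entry $2s+u+v$ in the last column, and zeros elsewhere. At $-u$ and $-v$, it is a nonzero multiple of the last unit row. At any other point, it is the only row with a nonzero entry in column $e$. In particular $\Lambda\subset\mathbb R$, so $h_{\mathbb R}=h_{\mathbb C}$.

Consider an assignment in Corollary 1. Let $C$ be the set of vertices $v$ such that $-v$ receives an edge containing $v$. The cost is $|C|$ plus the number of edges $\{u,v\}$ sent to neither $-u$ nor $-v$. Adding to $C$ one end of each such edge gives a vertex cover whose size is at most the cost.

Conversely, given a cover, send each edge to $-v$ for one of its ends $v$ in the cover. The cost is at most the size of the cover. $\square$

**Corollary 2.** Computing $h_{\mathbb F}$ from rational data is NP-hard. Every polynomial-time approximation of $h_{\mathbb F}$ gives one of the vertex cover number, with the same factor.

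Approximating vertex cover within any constant below $2$ was shown to be hard under the Unique Games Conjecture in [15], and NP-hard outright in the preprint [14]. Both statements thus carry over to $h_{\mathbb F}$.

## 5 EXAMPLES

**Example 1 (a repeated pole that is also a zero).** Let

$$
Q=\begin{bmatrix}0&\frac{3s+1}{s^3}\\0&0\end{bmatrix},\quad
P=\begin{bmatrix}\frac1{s^3}\\ \frac{-1}{(s+1)^3}\end{bmatrix},\quad
M=\begin{bmatrix}s^3&-3s-1&1\\0&(s+1)^3&-1\end{bmatrix}.
$$

The maximal minors of $M$ are $s^3(s+1)^3$, $-s^3$ and $-s^2(s+3)$. Thus $[I-Q,P]$ has a triple pole and a double zero at $0$. We have $\Lambda=\{0\}$ and

$$
f_0(x)=\max\{0,\ x[1],\ x[2],\ x[1]+x[2]-2\}.
$$

Since $f_\lambda(x)\ge x[1]$ for every $\lambda$, equation (9) gives $J\ge2$. The choice $a_0=(2,2)$ attains this value. It gives $R=\operatorname{diag}(0,\,-3-(3s+1)/s^2)$ and the minimal realisation

$$
A=\begin{bmatrix}0&0&1&0\\0&-3&-1&0\\0&3&0&1\\0&1&0&0\end{bmatrix},\qquad
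B=\begin{bmatrix}0\\0\\0\\1\end{bmatrix}.
$$

**Example 2 (a zero that should not be cancelled).** Let $[Q,P]$ be determined by

$$
M=\begin{bmatrix}(s+2)(s+3)&-3&0&1\\0&s+4&-4&-1\\-2&0&s+5&0\end{bmatrix}.
$$

The minor in columns $1,2,4$ is $2(s+1)$. The rows of $M(-1)$ sum to zero and have rank $2$. Hence $[I-Q,P]$ has the simple poles $-2,-3,-4,-5$ and the single zero $-1$, with direction $[2,3,4]$. Assumption 1 of [1] holds.

As in Example 1, $J\ge k[1]-1=1$. The choice $R=\operatorname{diag}(-2,-4,-5)$ attains this value, so the minimal order is $4$.

The binary program of [1] has capacities $[2,2,2]$ and cancels all four poles. The count used there then predicts order $3$. The associated design gives every diagonal entry of $R$ a pole at $-1$. By Proposition 3, such an $R$ needs at least $f_{-1}(\mathbf 1)=2$ hidden states, and thus order at least $5$. The discrepancy arises because poles must be added in three rows to cancel one zero. This comparison refers to the arXiv version of [1].

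**Example 3 (dependence on the field).** Let $Q=0$ and $P=(s^2+1)^{-1}[1,1]^T$. Then $\Lambda=\{\pm\mathrm i\}$ and

$$
f_{\pm\mathrm i}(x)=\max\{0,\ x[1],\ x[2],\ x[1]+x[2]-1\}.
$$

Taking $a_{\mathrm i}=(1,1)$ gives $h_{\mathbb C}=1$. Over $\mathbb R$, any nonzero $a_{\mathrm i}=a_{-\mathrm i}$ costs at least $2$, and $a_{\mathrm i}=0$ costs exactly $2$. Hence $h_{\mathbb R}=2$.

## 6 CONCLUSION

The least number of hidden states of any strictly proper DSF is given by (10). For rational data, it can be computed in polynomial time for each fixed number of measured states, and approximated within a constant factor in general. Given [14], and unless P = NP, the best polynomial-time factor lies between $2$ and $2.084$ over $\mathbb C$, and between $2$ and $2.344$ over $\mathbb R$. We have not determined its exact value. By Proposition 4, a better factor over $\mathbb C$ needs a stronger lower bound than $L$.

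## Appendix A: proofs of Propositions 1, 2 and 3

**Proof [Proposition 1].** (i) These properties follow from (5) and the fact that $M$ is real. If $\lambda\notin\Lambda$, every set of rows of $M(\lambda)$ is independent, so $\omega_\lambda=0$.

(ii) The scaling multiplies each minor in rows $S$ by $(s-\lambda)^{-a(S)}$, which gives the first formula. The quotient in (4) is spanned by the stated principal parts.

(iii) The principal minor $\det M[S,S]$ is monic of degree $k(S)$. Hence $\sum_\lambda\omega_\lambda(S)\le k(S)$. Taking all rows gives $|\Lambda|\le\kappa$. For (6), use the same set $S=\{i:\sum_\lambda x_\lambda[i]>k[i]\}$ in (5) at every point, and sum. $\square$

**Proof [Proposition 2].** (i) Put $\xi=s-\lambda$ and $y_i=\xi^{-b[i]}M[i,:]$. Let $\mathcal M$ be the $\mathcal O$-module generated by the $y_i$ and the unit rows. It is free of rank $p+m$, and $f(b)=\dim\mathcal M/\mathcal O^{p+m}$ by (4).

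Replacing $b$ by $b+\mathbf 1_T$ replaces $\mathcal M$ by $\mathcal M+\sum_{i\in T}\mathcal O\xi^{-1}y_i$. Multiplication by $\xi$ identifies $\xi^{-1}\mathcal M/\mathcal M$ with $\mathcal M/\xi\mathcal M$. Therefore $f(b+\mathbf 1_T)-f(b)$ is the rank of $\{y_i:i\in T\}$ in the vector space $\mathcal M/\xi\mathcal M$.

It follows that the $y_i$ with $i\in S$ are independent in this space, and that

$$
f(b_j)=f(b)+|S\cap\{i_1,\dots,i_j\}|. \tag{11}
$$

Since $S$ was chosen greedily, their classes span those of all the $y_i$. We can therefore complete them to a basis of $\mathcal M/\xi\mathcal M$ with unit rows. By Nakayama's lemma, the resulting rows form a basis of $\mathcal M$.

Let $Y$ be the square matrix of these rows. Since $\mathcal O^{p+m}\subseteq\mathcal M$, the matrix $Y^{-1}$ has entries in $\mathcal O$. Its Smith form gives $f(b)=-\operatorname{ord}_\lambda\det Y$. Up to sign, $\det Y$ is a maximal minor of the rows $y_i$, $i\in S$. Hence $f(b)\le b(S)-\omega_\lambda(S)$.

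So $S$ is a maximiser at $b$, and by (11) at every $b_j$. The affine function $x(S)-\omega_\lambda(S)$ lies below the convex function $f$ and agrees with it at the vertices. They therefore agree on the simplex.

(ii) Take $b=\lfloor x\rfloor$, and order the rows by decreasing fractional part. For $0<\tau<1$, the vector $\lceil x-\tau\mathbf 1\rceil$ is a vertex of the corresponding simplex. Its average over $\tau$ is $x$, and $f$ is affine on the simplex.

(iii) First let $u$ and $v$ be single layers. They have either equal signs and nested supports, or opposite signs and disjoint supports. In both cases, $a+u$ and $a+v$ are, in some order, the floor and the ceiling of $a+(u+v)/2$. By (ii) and convexity,

$$
f(a+u)+f(a+v)=2f\big(a+\tfrac12(u+v)\big)\le f(a)+f(a+u+v).
$$

In general, write $u=\sum_ju_j$ and $v=\sum_lv_l$ as sums of layers. Apply this inequality to $u_j$ and $v_l$ at the base point $a+\sum_{j'<j}u_{j'}+\sum_{l'<l}v_{l'}$. The sum over $j$ and $l$ telescopes to the claim. $\square$

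**Proof [Proposition 3].** The function $R[i,i]$ is proper exactly when $s-R[i,i]$ is a quotient of monic polynomials, with numerator degree one more than denominator degree. Unique factorisation gives the bijection and the criterion for $R$ to be real.

By (7) and (8),

$$
[sI-W,V]=(sI-R)[I-Q,P]=\operatorname{diag}\Big(\prod_\mu(s-\mu)^{-a_\mu[i]}\Big)M .
$$

At a given $\mu$, the factors belonging to other points are units of $\mathcal O$. The local degree of this matrix is therefore $f_\mu(a_\mu)$. By (4), it is also the local degree of $[W,V]$. Since $[W,V]$ is proper, summing over $\mu$ finishes the proof. $\square$

## Appendix B: proof of Lemma 1

Put

$$
c=\alpha\gamma=\frac\alpha2-1,\qquad \sigma(t)=\min(\alpha t,c),\qquad \varphi(t)=(\alpha t-c)^+ .
$$

A number $t\le\frac12$ exceeds its threshold with probability $\varphi(t)$.

**Step 1: removing large terms.** Deleting an index with $t_j>\frac12$ and lowering $r$ by one preserves the hypothesis and changes neither side. The claim is trivial for $r\le0$. We may thus assume that $r\ge1$ and that all $t_j\le\frac12$. Dropping the positive part in the integral, it is enough to prove

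$$
\mathbb E(r-X)^+\le\sum_j\sigma(t_j)-(r+1)c. \tag{12}
$$

**Step 2: cutting into groups.** Lay intervals of lengths $t_j$ end to end from $0$, and cut at $1,\dots,r-1$. This gives $r$ groups of *pieces*, each group of total length at least $1$. Each interval is cut at most once, and its two pieces then lie in different groups.

An uncut piece *succeeds* when $t_j$ exceeds its threshold. If $t_j$ is cut into $t'+t''$, then $\varphi(t')+\varphi(t'')\le\varphi(t_j)$. The event that $t_j$ exceeds its threshold therefore contains two disjoint events, determined by that threshold, with probabilities $\varphi(t')$ and $\varphi(t'')$. We take these as the success events of the two pieces.

The number of successful pieces is at most $X$. So $(r-X)^+$ is at most the number of groups with no success. Each cut raises the sum of the values of $\sigma$ by at most $c$. Since $(r-1)c-2rc=-(r+1)c$, inequality (12) follows if every group satisfies

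$$
\Pr(\text{no success})\le\sum_{\text{pieces}}\sigma(t)-2c. \tag{13}
$$

**Step 3: one group.** Suppose that $n$ pieces of the group are longer than $\gamma$, and that the others have total length $\varepsilon$. The right side of (13) is $(n-2)c+\alpha\varepsilon$.

If $n\le1$, then $\varepsilon\ge1-n/2$. The right side is then at least $2-n\ge1$, and (13) holds.

Let $n\ge2$. The long pieces, of lengths $t_l$, fail with probabilities $q_l=\alpha(\frac12-t_l)\in[0,1]$. These satisfy $\sum_lq_l\le\alpha(n/2-1)+\alpha\varepsilon$. By independence of the blocks, the probability of no success is at most

$$
\Phi(q)=\prod_{\text{blocks}}\ \min_{l\text{ in the block}}q_l ,
$$

where the product is over blocks that have a long piece in this group.

On $[0,1]^n$, the function $\Phi$ is $1$-Lipschitz in each variable. We can lower the $q_l$ by a total of at most $\alpha\varepsilon$ so that their mean is at most

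$$
\beta_n=\alpha\Big(\frac12-\frac1n\Big).
$$

It remains to show that $\Phi(q)\le(n-2)c$ under this condition. For $n=2$, both sides vanish.

**Step 4: the case $\mathbb F=\mathbb C$.** Here $c=0.04188\ldots$, and $\Phi\le\beta_n^n$ by the arithmetic–geometric mean inequality.

- The number $\rho=\alpha/6=2\sin(\pi/18)$ satisfies $\rho^3=3\rho-1$. Hence $\beta_3^3=c$.
- For $n=4,5,6$, the values $\beta_n^n$ are below $0.074$, $0.096$, $0.113$. The values $(n-2)c$ exceed $0.083$, $0.125$, $0.167$.
- For $7\le n\le26$, use $\beta_n^n=(1+c)^n(1-2/n)^n\le e^{cn-2}$. We have $e^{7c-2}<0.19<5c$ and $e^{26c-2}<1<24c$. Convexity in $n$ covers the values in between.
- For $n>26$, we have $(n-2)c>1\ge\Phi$.

**Step 5: the case $\mathbb F=\mathbb R$.** Here $c=3-2\sqrt2=0.17157\ldots$ and $\alpha^2=32c$. Each block contributes at most two pieces to the group.

For $n=3$, we have $q_1+q_2+q_3\le\alpha/2$. After relabelling,

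$$
\Phi\le\min(q_1,q_2)\,q_3\le\tfrac12(q_1+q_2)q_3\le\tfrac12(\alpha/4)^2=c .
$$

For $n\ge4$, use $\Phi\le(\prod_lq_l)^{1/2}\le\beta_n^{n/2}$.

- For $n=4$, this bound is $\alpha^2/16=2c$.
- For $n=5,6,7$, it is below $0.42$, $0.48$, $0.54$. The values $(n-2)c$ exceed $0.51$, $0.68$, $0.85$.
- For $n\ge8$, we have $(n-2)c>1\ge\Phi$.

This proves (13), and with it the lemma. $\square$

## Appendix C: proof of Proposition 4

Theorem 3 gives the upper bound. For the lower bound, let $\rho=2\sin(\pi/18)$, let $n$ be large, and put

$$
D=(n-1)(n-2),\qquad D'=\lfloor(1-3\rho^2)D\rfloor .
$$

Take a real vector space $U=U_1\oplus\dots\oplus U_n$ with $\dim U_v=D$, and subspaces $U'_v\subset U_v$ of dimension $D'$.

**Construction.** We define quadratic rows of two kinds.

- For each ordered triple $(v_1,v_2,v_3)$ of distinct elements of $\{1,\dots,n\}$, take the quadratic row whose value at $s=v_j$ is a generic vector of $U_{v_j}$, for $j=1,2,3$.
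- For each pair $\{u,v\}$, take $(n+2)D$ rows $(s-u)(s-v)e+\ell(s)$. Each row has its own new basis vector $e$, adjoined to $U$. The function $\ell$ is affine, with generic values $\ell(u)\in U'_u$ and $\ell(v)\in U'_v$.

A row is *incident* with the members of its triple or pair. Let $p$ be the total number of rows. It equals the dimension of the enlarged space.

The leading coefficients of the $nD$ triple rows form a basis of $U$. Indeed, this holds when their values at $v_2$ and $v_3$ are zero and their values at $v_1$ run through bases, so it holds generically.

After a constant change of basis, the rows therefore form a square matrix $s^2I+M_1s+M_0$. Let $d_i$ be its diagonal entries, write it as $\operatorname{diag}(d_i)(I-Q)$, and take $P=0$.

Let $n_v$ be the number of rows incident with $v$. The corank at $s=v$ is at least $n_v-D$, and

$$
\sum_v(n_v-D)=3nD+2(p-nD)-nD=2p .
$$

This is the degree of the determinant. So there are no other zeros, and each corank equals $n_v-D$. Consequently, the rows not incident with $v$ are independent modulo $U_v$ at $s=v$. No row vanishes at any point, so the $d_i$ are the least common denominators. Thus $k[i]=2$ for all $i$, and $\Lambda=\{1,\dots,n\}$.

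**The fractional cost.** Give each triple row the value $\frac13$ at its three incident points. Give each pair row the value $\frac12$ at its two incident points. Proposition 2(ii) yields

$$
L\le n\Big(\frac D3+\frac{D'}6\Big)\le nD\,\frac{1-\rho^2}2 .
$$

**The integer cost.** Take an optimal assignment in Corollary 1. Its cost is at most $nD$, as is seen by sending every row to an incident point. Each row sent to a nonincident point adds exactly one to the cost. Hence at most $nD$ rows are sent to nonincident points.

For each pair $\{u,v\}$, one of its members therefore receives at least $D$ of its rows. It follows that, for at least $n-1$ points $v$, the pair rows received at $v$ span $U'_v$. Fix $n-1$ such points. If $v$ is one of them and receives $g_v$ incident triple rows, genericity shows that its incident rows cost $\min(D,D'+g_v)$.

Suppose that this cost is less than $D$ at exactly $y$ of these points. Every ordered triple within those $y$ points then adds one to the total, wherever it is sent. Therefore

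$$
h_{\mathbb C}\ge(n-1)D-y(D-D')+y(y-1)(y-2).
$$

With $\theta=y/n\in[0,1]$, this gives, as $n\to\infty$,

$$
\frac{h_{\mathbb C}}{nD}\ge1-3\rho^2\theta+\theta^3-o(1)\ge1-2\rho^3-o(1).
$$

Using $\rho^3=3\rho-1$, we conclude that

$$
\liminf_{n\to\infty}\frac{h_{\mathbb C}}L\ge\frac{2(1-2\rho^3)}{1-\rho^2}=6\rho=\alpha_{\mathbb C}.\qquad\square
$$
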